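# Calibrated Error Bars for Kernel Quadrature and Nested Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel quadrature estimates ordinary and nested expectations from few function evaluations, but the frequentist coverage of its error bars is poorly understood. We prove a central limit theorem for Bayesian quadrature with a periodic Sobolev kernel and independent nodes, and compute the limiting coverage of its credible intervals for smooth integrands. With a maximum likelihood scale, the coverage tends to one. With a cross-validated scale, it tends to zero for generic problems, and to a universal constant below the nominal level for uniform nodes. We then give a closed-form correction that makes regularised kernel quadrature unbiased and yields asymptotically exact confidence intervals for general kernels and distributions. Applied to nested expectations, it gives asymptotically exact intervals whose length is minimax optimal up to logarithms.

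## 1 Introduction

Let $\mathbb Q$ be a distribution on $\Theta$, and let $\mathbb P_\theta$ be a distribution on $\mathcal X$ for each $\theta\in\Theta$. We study the nested expectation
$$
I=\mathbb E_{\theta\sim\mathbb Q}[F(\theta)],\qquad F=f\circ J,\qquad J(\theta)=\mathbb E_{X\sim\mathbb P_\theta}[g(X,\theta)],
$$
when evaluations of $g$ are expensive. Such quantities appear in experimental design, risk management and health economics.

Chen, Naslidnyk and Briol (2025) introduced *nested kernel quadrature (NKQ)*, which applies kernel quadrature (KQ) at both levels. Suppose that $g$ has Sobolev smoothness $s_{\mathcal X},s_\Theta$ in dimensions $d_{\mathcal X},d_\Theta$, and that $a_{\mathcal X}=s_{\mathcal X}/d_{\mathcal X}$ and $a_\Theta=s_\Theta/d_\Theta$ exceed $1/2$. NKQ then reaches error $\Delta$ with $\tilde{\mathcal O}(\Delta^{-1/a_{\mathcal X}-1/a_\Theta})$ evaluations.

This bound contains unknown norms, so it does not tell a user how accurate a particular run was. For uncertainty quantification, Chen et al. suggest a Bayesian version of their method. Even for a single integral, however, posterior contraction results leave the coverage of Bayesian quadrature (BQ) undetermined (Briol et al., 2019). We address this question in three steps.

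1. **Credible intervals are miscalibrated.** Theorem 1 gives the limit law of unmodified BQ on the torus. To our knowledge, it is the first such law. For uniform nodes, the cross-validated posterior variance is too small by a factor $\kappa^2\ge 2s/d$ that does not depend on the integrand. When $s=d=1$ the factor is exactly $7$, so a 95% interval has limiting coverage of about 54%. For non-uniform nodes, the limiting coverage is generically zero.

2. **A leave-one-out correction gives exact coverage.** Theorem 2 applies to any bounded kernel and any distribution. The correction needs no new evaluations and no new matrix inverse. For a Matérn kernel on the cube, the result covers every integrand of Hölder smoothness $2s-d/2$ except multiples of the kernel mean. This exponent is sharp for uniform coverage.

3. **The intervals extend to nested expectations.** Theorem 3 uses the same data as NKQ and allows any Lipschitz $f$. Theorem 4 gives intervals of length $\Delta$ from $\tilde{\mathcal O}(\Delta^{-1/(\min(a_{\mathcal X},a_\Theta)+1/2)})$ evaluations. This exponent is optimal and is always below $1$, whereas the exponent proved for NKQ can approach $4$.

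## 2 Background

**Notation.** We write $\pi(h)=\int h\,d\pi$, and $\|\cdot\|$ for the $L_2(\pi)$ norm of a function. The Sobolev and Hölder–Zygmund spaces are $W_2^s$ and $\mathcal C^\beta=B^\beta_{\infty,\infty}$. The tensor of all derivatives of order $j$ is $\nabla^j$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\tilde{\mathcal O}$ also hides logarithms. We write $\Phi$ for the standard normal distribution function and set $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Existing Methods for Nested Expectations.** For smooth $f$, nested Monte Carlo costs $\mathcal O(\Delta^{-3})$ (Rainforth et al., 2018) and multilevel Monte Carlo costs $\mathcal O(\Delta^{-2})$ (Giles, 2015). NKQ improves on both when $1/a_{\mathcal X}+1/a_\Theta<2$. Bartuska, Liu and Tempone (2026) obtain super-polynomial rates for analytic integrands.

**Kernel Quadrature.** Let $k$ be a measurable kernel on $\mathcal Z$ with $k(z,z)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Let $\mathcal Tu=\int k(\cdot,z)u(z)\,\pi(dz)$, so that $\mu_\pi=\mathcal T1$ is the kernel mean.

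We observe i.i.d. pairs $(z_i,y_i)$ with $z_i\sim\pi$, $\mathbb Ey_i^2<\infty$ and $\mathbb E[y_i\mid z_i]=h(z_i)$. Usually $y_i=h(z_i)$. With Gram matrix $\boldsymbol K$ and $\lambda\in(0,1]$, KQ estimates $\pi(h)$ by
$$
\hat I_{\rm KQ}=\sum_{i=1}^nw_iy_i,\qquad w=\boldsymbol P\,\mu_\pi(z_{1:n}),\qquad \boldsymbol P=(\boldsymbol K+n\lambda\boldsymbol I)^{-1}.
$$
This is the integral of the kernel ridge regression fit $\hat h$.

Two special cases recur. In both, $\mathcal Z$ is a unit cube and the density of $\pi$ lies between two positive constants.

- In the *Matérn setting*, $k$ is a Matérn kernel with $\mathcal H\cong W_2^s$ and $a=s/d>1/2$. We put $\mathcal W=W_2^{2s}$ and take $\lambda\asymp n^{-2a}(\log n)^{(2s+2)/d}$, as Chen et al. do.
- In the *product setting*, $\mathcal Z=\mathcal X\times\Theta$ and $k=k_{\mathcal X}k_\Theta$ is a product of Matérn kernels, so $\mathcal H\cong W_2^{s_{\mathcal X}}\otimes W_2^{s_\Theta}$. We put $\mathcal W=W_2^{2s_{\mathcal X}}\otimes W_2^{2s_\Theta}$ and $a=\min(a_{\mathcal X},a_\Theta)$, and take $\lambda\asymp(n^{-1}\log^3n)^{2a}$.

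Recent analyses of KQ with random nodes give error and contraction rates of order $n^{-s/d}$ (Mahsereci and Karvonen, 2026; Bandoni et al., 2026). The optimal randomised rate is $n^{-s/d-1/2}$ (Novak, 1988), and it is attainable from i.i.d. nodes (Krieg et al., 2022).

**Bayesian Quadrature.** On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, fix an integer $s>d/2$. Model $h$ as a constant with a flat prior plus a Gaussian process with covariance
$$
\tau^2\sum_{\omega\in2\pi\mathbb Z^d\setminus\{0\}}|\omega|^{-2s}e^{i\omega\cdot(x-x')}.
$$
Given exact values at $n$ nodes, the posterior of $\pi(h)$ is $\mathcal N(\hat I_{\rm BQ},\tau^2V_n)$. The credible interval is $\hat I_{\rm BQ}\pm z_\alpha\hat\tau\sqrt{V_n}$. The two standard scale estimates are
$$
\hat\tau^2_{\rm ML}=\frac1{n-1}\int|\nabla^s\hat h|^2,\qquad
\hat\tau^2_{\rm CV}=\frac1n\sum_{i=1}^n\frac{(h(x_i)-\hat h_{-i}(x_i))^2}{k_{-i}(x_i,x_i)}.
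$$
Here $\hat h$ is the posterior mean, while $\hat h_{-i}$ and $\tau^2k_{-i}$ are the posterior mean and covariance without node $i$. Karvonen et al. (2020) study the order of the first estimate, and Naslidnyk et al. (2025) compare both for the Brownian motion prior.

**Control Variates.** Oates et al. (2017) obtain an unbiased kernel estimator by sample splitting, and Leluc et al. (2025) use leave-one-out nearest-neighbour control variates. Portier and Segers (2019) prove a central limit theorem for least squares with $o(\sqrt n)$ control variates. Optimal rates need an effective dimension close to $n$, which Theorem 2 allows.

## 3 Leave-One-Out Kernel Quadrature

Let $\hat h_{-i}$ be the ridge fit without observation $i$, with the diagonal term $n\lambda$ unchanged. Let $r_i=y_i-\hat h_{-i}(z_i)$. Replacing $y_i$ by $y_i-r_i$ turns the full fit into $\hat h_{-i}$, which gives the classical formula $r_i=(\boldsymbol Py)_i/\boldsymbol P_{ii}$ (Dubrule, 1983). We define *leave-one-out KQ (LKQ)* by
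$$
\hat I_{\rm LKQ}=\frac1n\sum_{i=1}^n\big\{\pi(\hat h_{-i})+r_i\big\}
=\hat I_{\rm KQ}+\frac1n\sum_{i=1}^n(1-w_i)r_i.\tag{1}
$$
Its interval is $\hat I_{\rm LKQ}\pm z_\alpha\hat\sigma/\sqrt n$, where $\hat\sigma$ is the empirical standard deviation of $r_1,\dots,r_n$.

Our first nested estimator, *LNKQ*, uses the samples and Gram matrices of NKQ.

**Stage I.** Draw $\theta_1,\dots,\theta_T$ independently from $\mathbb Q$. For each $t$, apply (1) to $g(\cdot,\theta_t)$ at $N$ independent nodes from $\mathbb P_{\theta_t}$, and call the result $\hat J_t$.

**Stage II.** Apply (1) to the pairs $(\theta_t,f(\hat J_t))$. Report the resulting estimate $\hat I_{\rm LNKQ}$ and its interval.

Our second estimator, *joint KQ (JKQ)*, draws one inner sample per outer sample. Let $z_i=(x_i,\theta_i)$, $i\le n$, be i.i.d. from the joint law $\pi$, and fit $\hat g$ with the product kernel. The conditional means $\hat J$ and $\hat J_{-i}$ of $\hat g$ and $\hat g_{-i}$ given $\theta$ are explicit in terms of the kernel means of $\mathbb P_\theta$. Set
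$$
\hat I_{\rm JKQ}=\int f(\hat J)\,d\mathbb Q+\frac1n\sum_{i=1}^n\hat\phi_ir_i,\qquad \hat\phi_i=f'(\hat J_{-i}(\theta_i)).
$$
The interval is $\hat I_{\rm JKQ}\pm z_\alpha\hat\sigma/\sqrt n$, where $\hat\sigma$ is now the empirical standard deviation of the $\hat\phi_ir_i$.

This is a one-step correction of the kind used in semiparametric statistics (Chernozhukov et al., 2018). The remaining integral involves a known function and needs no evaluation of $g$. We treat it as exact.

## 4 Theoretical Results

We begin with BQ. Let $\mathcal L=(-\sum_j\partial_j^2)^s$.

**Theorem 1.** *Let $s>d/2$ be an integer and $a=s/d$. There are constants $c>0$ and $\kappa\ge\sqrt{2a}>1$, depending only on $s$ and $d$, with the following property. Let the nodes be i.i.d. from a distribution $\pi$ with a continuous positive density $p$ on $\mathbb T^d$. Let $h\in C^{2s}(\mathbb T^d)$ be non-constant, and put $\psi=p^{-2a}\mathcal Lh$.*

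*(a) The bias satisfies $n^{2a}(\pi(h)-\mathbb E\hat I_{\rm BQ})\to c\,\pi(\psi)$, and*
$$
n^{2a+1/2}\big(\hat I_{\rm BQ}-\mathbb E\hat I_{\rm BQ}\big)\Rightarrow
\mathcal N\Big(0,\;2ac^2\big\{\kappa^2\pi(\psi^2)-2a\,\pi(\psi)^2\big\}\Big).
$$
*The limiting variance is positive.*

*(b) With $\hat\tau_{\rm ML}$, the ratio of the error to the length of the credible interval tends to zero in probability. Hence the coverage tends to $1$ at every level.*

*(c) With $\hat\tau_{\rm CV}$, the coverage tends to $0$ if $\pi(\psi)\ne0$. If $p\equiv1$, it tends to $2\Phi(z_\alpha/\kappa)-1<1-\alpha$.*

*For $s=d=1$, we have $c=1/2$ and $\kappa^2=7$.*

If $p$ is not constant, then $\pi(\psi)\ne0$ for all $h$ outside a hyperplane. If $p$ is constant, widening the cross-validated interval by $\kappa$ makes it asymptotically exact. Ordinary integrals are nested expectations with linear $f$, so these failures also concern a Bayesian version of NKQ.

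We now turn to LKQ. Let $h_\lambda$ minimise $\|h-u\|^2+\lambda\|u\|_{\mathcal H}^2$ over $u\in\mathcal H$, and define
$$
\varepsilon_i=y_i-h_\lambda(z_i),\qquad\rho^2=\mathbb E\varepsilon_1^2,\qquad\rho_h(\lambda)=\|h-h_\lambda\|.
$$
Without noise, $\rho=\rho_h(\lambda)$. For $h\in\mathcal H$, we have $\rho_h(\lambda)\le\sqrt\lambda\,\|h\|_{\mathcal H}$.

The only condition on the kernel is that some $D\ge1$ satisfies
$$
\sup_z|u(z)|^2\le D\big(\|u\|^2+\lambda\|u\|^2_{\mathcal H}\big)\ \text{ for all }u\in\mathcal H,
\qquad D\log(n/\lambda)\le n/140.\tag{2}
$$
For large $n$, this holds in the Matérn and product settings (Lemma 1). It also holds for every kernel if $\lambda=n^{-1}\log^2n$, because $D=1/\lambda$ always satisfies the first inequality.

Let $\phi$ be a weight with $|\phi|$ between two positive constants. Unless stated otherwise, $\phi=1$. We call $h$ *admissible* if $h$ and $\mathcal T(1/\phi)$ are linearly independent in $L_2(\pi)$ and at least one of the following holds.

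- **(A1)** We are in the Matérn setting, and $h\in\mathcal C^{2s-d/2}$.
- **(A2)** We are in the Matérn or product setting, and $\omega_h(\lambda)=\inf_u\{\|h-u\|+\lambda\|u\|_{\mathcal W}\}$ satisfies $\omega_h(t\lambda)\le At^\gamma\omega_h(\lambda)$ for some $A,\gamma>0$ and all $t,\lambda\in(0,1]$.
- **(A3)** The kernel is arbitrary, and $\rho_h(t\lambda)\le At^\gamma\rho_h(\lambda)$ for some $A,\gamma>0$ and all $t,\lambda\in(0,1]$.

Condition (A1) is a plain smoothness assumption. Condition (A2) holds on all of $\mathcal W$, with no boundary conditions. It also holds whenever $\omega_h(\lambda)\asymp\lambda^\gamma$, as is typical of kinks, jumps and power singularities. Conditions (A2) and (A3) are versions of the polished tail condition of Szabó et al. (2015).

**Theorem 2.** *Suppose that $n\ge2$ and (2) holds.*

*(a) LKQ is unbiased for $\pi(h)$. For an absolute constant $C$, we have $\mathbb E\hat\sigma^2\le C\rho^2$ and*
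$$
\mathbb E\Big(\hat I_{\rm LKQ}-\pi(h)-\frac1n\sum_{i=1}^n(\varepsilon_i-\mathbb E\varepsilon_i)\Big)^2\le C\,\frac Dn\cdot\frac{\rho^2}n.
$$

*(b) Let $y_i=h(z_i)$ with $h$ admissible, and let $n\to\infty$ and $\lambda\to0$. Then*
$$
\sqrt n\,\big(\hat I_{\rm LKQ}-\pi(h)\big)/\hat\sigma\Rightarrow\mathcal N(0,1).
$$
*In particular, the coverage tends to $1-\alpha$. Under (A1), the convergence is uniform over a $\mathcal C^{2s-d/2}$-ball around $h$.*

In the Matérn setting, the expected length is $\tilde{\mathcal O}(n^{-s/d-1/2})$ for $h\in W_2^s$. For $h$ in the range of $\mathcal T$ we have $\rho\lesssim\lambda$, so the expected length is $\tilde{\mathcal O}(n^{-\beta/d-1})$ with $\beta=2s-d/2$. The next result shows that this length is optimal up to logarithms, and that uniform coverage fails for every smaller Hölder exponent.

**Proposition 1.** *Let $\pi$ be as in the Matérn setting, let $\beta>0$, and let $\alpha<1/3$. Consider any randomised interval based on $n$ adaptively chosen evaluations. If it has coverage at least $1-\alpha$ throughout a $\mathcal C^\beta$-ball centred at $h$, then its length at $h$ is $\gtrsim n^{-\beta/d-1}$ with probability at least $1-3\alpha$.*

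**Remark 1 (The correction is needed).** In the Matérn setting, let $h=\mathcal Tu$ with $\pi(u)\ne0$. Then $(h-h_\lambda)/\lambda\to u$ in $L_2(\pi)$, and Lemma 2 gives $\pi(h)-\hat I_{\rm KQ}=\lambda(\pi(u)+o_{\mathbb P}(1))$. The error of uncorrected KQ is therefore at least of order $\sqrt n$ times the length of the LKQ interval.

For nested expectations, let $\mathcal X$ and $\Theta$ be unit cubes. Assume that the densities of $\mathbb Q$ and of all $\mathbb P_\theta$ lie between two positive constants.

**Theorem 3.** *Let both stages of LNKQ be in the Matérn setting, with regularisers $\lambda_{\mathcal X}$ and $\lambda_\Theta$. Suppose that*

*(1) $\sup_\theta\|g(\cdot,\theta)\|_{W_2^{s_{\mathcal X}}}<\infty$;*

*(2) $f$ is Lipschitz.*

*Put $v=(\lambda_{\mathcal X}/N)^{1/2}$, and let $B=v$. One may instead take $B=v^2$ if $f'$ is Lipschitz, or $B=v^2\log(1/v)$ if $f=\max(\cdot,0)$ and $\mathbb Q(|J|\le t)\lesssim t$. For large $N$ and $T$,*
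$$
\big(\mathbb E|\hat I_{\rm LNKQ}-I|^2\big)^{1/2}\lesssim B+\frac{\rho_F(\lambda_\Theta)+v}{\sqrt T}.
$$
*If $F$ is admissible and $v+B\sqrt T=o(\rho_F(\lambda_\Theta))$ as $N,T\to\infty$, then the coverage of $I$ tends to $1-\alpha$.*

Since $\rho_F(\lambda)\ge\lambda\|F\|/2$, the last condition holds whenever $N$ is a sufficiently large power of $T$. JKQ needs no such balance.

**Theorem 4.** *Let JKQ be in the product setting. Suppose that*

*(1) $g\in W_2^{s_{\mathcal X}}\otimes W_2^{s_\Theta}$;*

*(2) $f'$ is Lipschitz.*

*Then $\mathbb E|\hat I_{\rm JKQ}-I|$ and the expected length of the interval are both*
$$
\mathcal O\big(\rho_g(\lambda)/\sqrt n\big)=\tilde{\mathcal O}\big(n^{-\min(a_{\mathcal X},a_\Theta)-1/2}\big),
$$
*uniformly over bounded sets of $g$. If $\phi=f'\circ J$ is bounded away from zero and $g$ is admissible for this weight, then $\sqrt n(\hat I_{\rm JKQ}-I)/\hat\sigma\Rightarrow\mathcal N(0,1)$.*

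Theorem 4 assumes no smoothness of the densities. Its exponent is minimax optimal: take $f$ linear and let $g$ depend on only one argument, so that the lower bound for ordinary integration applies (Novak, 1988).

**Corollary 1.** *Put $A_{\mathcal X}=a_{\mathcal X}+\frac12$ and $A_\Theta=a_\Theta+\frac12$. Under the numbered assumptions of Theorems 3 and 4, and if $F\in W_2^{s_\Theta}$, LNKQ and JKQ reach mean absolute error $\Delta$ at the costs in Table 1.*

| Method | Exponent $r$ | Supremum over $a_{\mathcal X},a_\Theta>1/2$ |
|---|---|---|
| Nested Monte Carlo | $3$ | $3$ |
| Multilevel Monte Carlo | $2$ | $2$ |
| NKQ (Chen et al., 2025) | $1/a_{\mathcal X}+1/a_\Theta$ | $4$ |
| **LNKQ** | $1/A_{\mathcal X}+1/A_\Theta-1/(2A_{\mathcal X}A_\Theta)$ | $3/2$ |
| **JKQ** | $1/\min(A_{\mathcal X},A_\Theta)$ | $1$ |

*Table 1: Each method reaches error $\Delta$ with $\tilde{\mathcal O}(\Delta^{-r})$ evaluations of $g$.*

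## 5 Conclusion

Neither standard scale estimate calibrates Bayesian quadrature, even for smooth periodic integrands. Leave-one-out residuals provide both a bias correction and a consistent variance estimate for regularised KQ, and both carry over to nested expectations.

The results have several limitations. Theorem 1 is proved only on the torus and for integer $s$. The coverage statements are asymptotic, and with the regularisers above, the relative remainder $\sqrt{D/n}$ decays only logarithmically. Costs count evaluations of $g$, while JKQ also needs $\mathcal O(n^3)$ arithmetic and the integral of a known function. We report no experiments. Exact intervals of minimax length for non-smooth $f$ remain an open problem.

# Supplementary Material

## A Existing Results and an Auxiliary Lemma

**(E1) Operator Bernstein inequality** (Tropp, 2015, Chapter 7; Minsker, 2017). Let $Y_i$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|Y_i\|_{\rm op}\le b$. Suppose that $\sum_i\mathbb EY_i^2$ has norm at most $v$ and trace at most $mv$, where $m\ge1$. Then
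$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|_{\rm op}>t\Big)\le Cm\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
$$

**(E2) Efron–Stein inequality.** Let $S$ be a function of independent variables, and let $S_{-i}$ be any function of all but the $i$th. Then $\operatorname{Var}S\le\sum_i\mathbb E(S-S_{-i})^2$.

**(E3) Functions with scattered zeros** (Narcowich et al., 2005; the cases $0<j<s$ follow by interpolation). Let $s>d/2$ be an integer and $B$ a ball of radius $\varrho$. Let $u\in W_2^s(B)$ vanish on a set with fill distance at most $\eta\varrho$ in $B$, where $\eta\le\eta_0(s,d)$. Then, for $0\le j<s$,
$$
\|\nabla^ju\|_{L_2(B)}\le C(\eta\varrho)^{s-j}\|\nabla^su\|_{L_2(B)},\qquad
\sup_B|u|\le C\varrho^{s-d/2}\|\nabla^su\|_{L_2(B)}.
$$

**(E4) Local dependence** (Baldi and Rinott, 1989). Let $S$ be a sum of $\mathcal O(n)$ uniformly bounded variables with a dependency graph of bounded degree. If $\operatorname{Var}S/n\to v$, then $(S-\mathbb ES)/\sqrt n\Rightarrow\mathcal N(0,v)$.

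**Lemma 1.** *In the Matérn and product settings, (2) holds for large $n$, and*
$$
\|\mathcal Tu\|_{\mathcal W}\lesssim\|u\|,\qquad\|u\|_{\mathcal H}^2\lesssim\|u\|\,\|u\|_{\mathcal W}.\tag{A.1}
$$

*Proof.* Write $k(z,z')=\Psi(z-z')$ and $m=1/\hat\Psi$. On the whole Euclidean space, $L_2$, $\mathcal H$ and $\mathcal W$ correspond to the Fourier weights $1$, $m$ and $m^2$.

The function $\mathcal Tu$ is the convolution of $\Psi$ with $u$ times the density, extended by zero. This gives the first bound.

Stein's extension operator, or the tensor product of two such operators, is bounded on all three spaces. After extending $u$, the second bound is the Cauchy–Schwarz inequality in the Fourier domain. The same argument shows that $D=C\int(1+\lambda m)^{-1}d\omega$ satisfies the first part of (2).

The volume of $\{m\le t\}$ is $\mathcal O(t^{1/(2a)})$ in the Matérn setting and $\mathcal O(t^{1/(2a)}\log t)$ in the product setting. Since $2a>1$, summing over dyadic shells gives $D\lesssim\lambda^{-1/(2a)}$ and $D\lesssim\lambda^{-1/(2a)}\log(1/\lambda)$ respectively. In both cases, $D\log(n/\lambda)=o(n)$. ∎

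## B Proof of Theorem 1

We combine an energy decay argument of the kind used for Lagrange functions (Hangelbroek et al., 2010) with the localisation and de-Poissonisation method of Penrose and Yukich (2001).

For a non-empty node set $X$, let $\mathcal V_X$ be the space of $u\in W_2^s(\mathbb T^d)$ that vanish on $X$, with inner product $\langle u,u'\rangle_s=\int\nabla^su\cdot\nabla^su'$. Its reproducing kernel is the posterior covariance for $\tau=1$, and $\hat h$ is the interpolant orthogonal to $\mathcal V_X$.

For a continuous *source* $\xi$, define $u_X^\xi\in\mathcal V_X$ by $\langle u_X^\xi,u\rangle_s=\int\xi u$ for all $u\in\mathcal V_X$. The form $\mathcal E_X(\xi,\xi')=\int\xi'u_X^\xi$ is symmetric. With $\varphi=\mathcal Lh$, integration by parts gives $h-\hat h=u_X^\varphi$. Therefore
$$
\begin{aligned}
&\pi(h)-\hat I_{\rm BQ}=\mathcal E_X(p,\varphi),\qquad V_n=\mathcal E_X(p,p),\\
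&(n-1)\hat\tau_{\rm ML}^2=\langle h,h\rangle_s-\mathcal E_X(\varphi,\varphi),\\
&n\hat\tau^2_{\rm CV}=\sum_i\big\{\mathcal E_{X\setminus x_i}(\varphi,\varphi)-\mathcal E_X(\varphi,\varphi)\big\}.
\end{aligned}\tag{B.1}
$$
The last identity holds because $u_X^\varphi$ is the projection of $u^\varphi_{X\setminus x_i}$ onto the orthogonal complement of $k_{-i}(\cdot,x_i)$.

Dilate the torus to side length $\ell=n^{1/d}$, transporting nodes and sources without changing their names. The solution becomes $U_X=\ell^{2s}u_X^\xi(\cdot/\ell)$, and
$$
\mathcal E_X(\xi,\xi')=n^{-2a-1}\int\xi'U_X.
$$
Integrals involving $U$ are over the dilated torus. The limiting integrals of $\xi,\varphi,p$ below are over $\mathbb T^d$.

**Step One: locality.** For $1\le R\le\ell/4$, solve the same variational problem among the functions in $W_{2,0}^s(B(x,R))$ that vanish on $X$. Let $U_X^R(x)$ be the value of this solution at $x$. It depends only on the nodes and the source in $B(x,R)$.

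By the Poincaré and Sobolev inequalities, this solution has energy $\int|\nabla^s\cdot|^2\lesssim R^{2s+d}\|\xi\|_\infty^2$ and supremum $\lesssim R^{2s}\|\xi\|_\infty$. The same bounds hold for $U_X$ with $R=\ell$, because $X$ is non-empty.

Suppose that $X$ consists of at least $n/2$ i.i.d. nodes and possibly further points. We claim that, for every $L>0$,
$$
\big(\mathbb E|U_X(x)-U_X^R(x)|^2\big)^{1/2}\le C_LR^{-L}.\tag{B.2}
$$

Fix a small $\eta>0$. Call a radius $\varrho$ *good* if every ball of radius $\eta\varrho$ inside $B(x,2\varrho)$ contains a node. Let $\varrho_*\ge1$ be the least power of two such that all powers of two in $[\varrho_*,\ell/8]$ are good. If $\varrho$ is not good, then one of $C_\eta$ fixed balls of radius $\eta\varrho/2$ is empty. This has probability at most $C_\eta e^{-c_\eta\varrho^d}$, so all moments of $\varrho_*$ are bounded.

Let $u$ be the difference between the solutions on $B(x,R)$ and $B(x,R')$, where $R\le R'\le2R$. If $R\ge\ell/8$, the second solution may instead be $U_X$. In $B(x,R)$, the function $u$ vanishes at the nodes and is orthogonal to all test functions that vanish at the nodes. Put $W(\varrho)=\int_{B(x,\varrho)}|\nabla^su|^2$.

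For a good $\varrho\le R/2$, take a smooth cutoff $\chi\ge0$ that equals $1$ on $B(x,\varrho)$, is supported in $B(x,2\varrho)$, and satisfies $|\nabla^j\chi|\lesssim\varrho^{-j}$. Expanding $\langle u,\chi u\rangle_s=0$ and applying (E3) gives
$$
W(\varrho)\le C\sum_{j<s}\varrho^{j-s}\|\nabla^ju\|_{L_2(B(x,2\varrho))}W(2\varrho)^{1/2}\le C\eta\,W(2\varrho).
$$
Choose $\eta$ so that $C\eta\le2^{-2L-4s}$. If $\varrho_*\le R/2$, iteration and (E3) yield
$$
|u(x)|\lesssim R^{s-d/2}W(2\varrho_*)^{1/2}\lesssim R^{2s}(\varrho_*/R)^{L+2s}=\varrho_*^{L+2s}R^{-L}.
$$
If $\varrho_*>R/2$, the same bound follows from $|u(x)|\lesssim R^{2s}$. Summing over the radii $R,2R,4R,\dots$ proves (B.2).

Write $\mathsf d_yU_X=U_X-U_{X\cup\{y\}}$, and define $\mathsf d_yU_X^R$ likewise. For $R'=\max(R,|x-y|/(2\sqrt d))$, we have $\mathsf d_yU_X^{R'}(x)=\mathsf d_yU_X^R(x)$, since both vanish when $R'>R$. Applying (B.2) at radius $R'$ gives
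$$
\big(\mathbb E|\mathsf d_yU_X(x)-\mathsf d_yU_X^R(x)|^2\big)^{1/2}\le C_L(R+|x-y|)^{-L}.\tag{B.3}
$$
Take $L=d+1$, integrate over $x$, and use (E2). For $n$ i.i.d. nodes, we obtain
$$
\operatorname{Var}\int\xi'(U_X-U_X^R)\le Cn/R^2,\qquad\operatorname{Var}\int\xi'U_X^R\le C_Rn.\tag{B.4}
$$
The second bound holds because one node changes $\int\xi'U^R_X$ by at most $C_R$.

**Step Two: the constants.** Let $m_t^R(x)$ be $U_X^R(x)$ for the source $1$ and a Poisson process $X$ of intensity $t$ on $\mathbb R^d$. By the argument of Step One, it has an $L_2$ limit $m_t(x)$ as $R\to\infty$. Moreover, (B.2) and (B.3) hold uniformly for $t$ in compact subsets of $(0,\infty)$. Define
$$
c_R(t)=\mathbb Em_t^R(0),\qquad b_R(t)=\int\mathbb E\,\mathsf d_0m_t^R(x)\,dx,\qquad
v_R(t)=\int\operatorname{Cov}\big(m_t^R(0),m_t^R(x)\big)dx.
$$
The covariance is $\mathcal O((1+|x|)^{-L})$ uniformly in $R$. Indeed, for $|x|\ge3$, one may compare with radius $\min(R,|x|/3)$, at which the two values are independent.

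All three quantities therefore converge, locally boundedly in $t$, to the corresponding expressions for $m_t$. By dilation, $m_t$ has the law of $t^{-2a}m_1(t^{1/d}\cdot)$. The limits thus have the form
$$
c\,t^{-2a},\qquad b\,t^{-2a-1},\qquad v\,t^{-4a-1}.
$$

Differentiating the Poisson series and using stationarity gives $c_R'(t)=-b_R(t)$. Integrating over $[1,2]$ and letting $R\to\infty$ shows that
$$
b=2ac.\tag{B.5}
$$
Next, place a unit-intensity Poisson process with $\nu$ points on a torus of volume $n$ and side greater than $10R$. For the source $1$, the integral $\int U^R$ has variance $nv_R(1)$. By Mecke's formula, its covariance with $\nu$ is $-nb_R(1)$. Since $\operatorname{Var}\nu=n$, Cauchy–Schwarz gives $v_R(1)\ge b_R(1)^2$. Hence
$$
v\ge b^2.\tag{B.6}
$$

**Step Three: laws of large numbers.** Fix $x_0\in\mathbb T^d$. On any ball of fixed radius around $\ell x_0$, a sample of $(1+o(1))n$ nodes converges in total variation to a Poisson process of intensity $p(x_0)$. The limits at two distinct points are independent. On such a ball, the source converges uniformly to $\xi(x_0)$.

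Together with (B.2), this gives $\mathbb EU_X(\ell x_0)\to c\,\xi(x_0)p(x_0)^{-2a}$ boundedly. By (B.4),
$$
n^{2a}\mathcal E_X(\xi,\xi')\to c\int\xi\xi'p^{-2a}\quad\text{in }L_2.\tag{B.7}
$$

To see that $c>0$, divide $\mathbb T^d$ into $\asymp n$ equal cubes, at least half of them empty. Let $u$ be a sum of unit-height bumps on the empty cubes. Then $\mathcal E_X(1,1)\ge(\int u)^2/\langle u,u\rangle_s\gtrsim n^{-2a}$.

By (B.1), $n^{2a+1}\hat\tau_{\rm CV}^2$ is the average of $\gamma_i=\int\varphi\,\mathsf d_{x_i}U_{X\setminus x_i}$, with source $\varphi$. By (B.3), replacing $U$ with $U^R$ changes each $\gamma_i$ by $\mathcal O(1/R)$ in $L_2$. The resulting variables are bounded, exchangeable and asymptotically pairwise independent. Their mean tends to $\int p\,\varphi^2b_R(p)$. Letting $n\to\infty$ and then $R\to\infty$, we obtain
$$
n^{2a+1}\hat\tau_{\rm CV}^2\to b\int\varphi^2p^{-2a}\quad\text{in probability}.\tag{B.8}
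$$

**Step Four: asymptotic normality.** Fix $R$ and use the source $p$. Let $S_j=\int\varphi\,U^R_{\{x_1,\dots,x_j\}}$ on the torus of volume $n$. Let $\nu$ be an independent Poisson variable with mean $n$.

With $\nu$ nodes, the field $U^R$ is bounded and has dependence range $2R$. Step Three shows that $\operatorname{Var}S_\nu/n\to\int\varphi^2p^2v_R(p)$. Splitting the torus into cubes of side about $1$ and applying (E4) gives
$$
(S_\nu-\mathbb ES_\nu)/\sqrt n\Rightarrow\mathcal N\Big(0,\int\varphi^2p^2v_R(p)\Big).
$$

We now return to a fixed sample size. We have $|S_{j+1}-S_j|\le C_R$. Whenever $j/n\to1$, Step Three gives
$$
\mathbb E(S_j-S_{j+1})\to\beta_R:=\int\varphi p^2b_R(p).
$$
Also, $\operatorname{Var}(S_j-S_n)\le C_R|j-n|$ by (E2). To check this, note that removing any node changes $S_j-S_n$ by at most $C_R$. Removing a node common to both samples has no effect unless one of the $|j-n|$ other nodes lies within $2R$ of it. That event has probability at most $C_R|j-n|/n$.

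It follows that $S_\nu=S_n-\beta_R(\nu-n)+o(\sqrt n)$ in $L_1$. Since $\nu$ is independent of $S_n$, dividing characteristic functions yields
$$
(S_n-\mathbb ES_n)/\sqrt n\Rightarrow\mathcal N\Big(0,\int\varphi^2p^2v_R(p)-\beta_R^2\Big).
$$
By (B.4), we may let $R\to\infty$. Thus $n^{2a+1/2}(\hat I_{\rm BQ}-\mathbb E\hat I_{\rm BQ})$ is asymptotically normal with variance $v\,\pi(\psi^2)-b^2\pi(\psi)^2$.

**Step Five: conclusion.** Define $\kappa^2=v/(bc)$. By (B.5) and (B.6), $\kappa^2\ge2a$. Part (a) follows from (B.7) and Step Four. The variance is positive because $\varphi\ne0$ and $\int\varphi=0$, so $\psi$ is not constant.

By (B.1) and (B.7), $\hat\tau_{\rm ML}\sqrt{V_n}$ has exact order $n^{-a-1/2}$ in probability. The error is $\mathcal O_{\mathbb P}(n^{-2a})$, and $a>1/2$. This proves (b).

By (B.7) and (B.8),
$$
n^{4a+1}\hat\tau^2_{\rm CV}V_n\to bc\int\varphi^2p^{-2a}\int p^{2-2a}.
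$$
If $\pi(\psi)\ne0$, the error has exact order $n^{-2a}$, so the coverage tends to zero. If $p\equiv1$, then $\mathbb Eu_X^1$ is constant by translation invariance. The bias $\int\varphi\,\mathbb Eu_X^1$ is then exactly zero, and the standardised error converges to $\mathcal N(0,\kappa^2)$. This proves (c).

Finally, let $s=d=1$. On a gap of length $G\sim\mathrm{Exp}(1)$, the function $m_1$ is $x(G-x)/2$, with integral $G^3/12$. The renewal-reward formulas give $c=\mathbb EG^3/12=1/2$ and $v=\mathbb E(G^3/12-G/2)^2=7/2$. Hence $b=1$ and $\kappa^2=7$. ∎

## C Proof of Theorem 2

Put $\delta=D/n$, so that $\delta\le1/(140\log n)$. For $S\subset\{1,\dots,n\}$, let $\hat h_S$ minimise $n^{-1}\sum_{i\in S}(y_i-u(z_i))^2+\lambda\|u\|_{\mathcal H}^2$. Write $\|u\|_\lambda^2=\|u\|^2+\lambda\|u\|_{\mathcal H}^2$.

**Lemma 2.** *If $|S|\ge n-2$, then $\mathbb E\|\hat h_S-h_\lambda\|_\lambda^2\le C\delta\rho^2$. If also $j\notin S$, then $\mathbb E\|\hat h_{S\cup j}-\hat h_S\|_\lambda^2\le C\delta\rho^2/n$.*

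*Proof.* Work in $(\mathcal H,\|\cdot\|_\lambda)$. Let $G_i$ represent evaluation at $z_i$, so that $\|G_i\|_\lambda^2\le D$. Let $\Lambda$ represent the form $\lambda\langle\cdot,\cdot\rangle_{\mathcal H}$. Then $\mathbb E[G_1\otimes G_1]+\Lambda=\mathrm{Id}$ and $\Lambda\succeq\lambda/2$.

The normal equation for $h_\lambda$ is $\Lambda h_\lambda=\mathbb E[\varepsilon_1G_1]$, and this vector has norm at most $\rho$. Consequently $\hat h_S-h_\lambda=M_S^{-1}\zeta_S$, where
$$
M_S=\frac1n\sum_{i\in S}G_i\otimes G_i+\Lambda,\qquad\zeta_S=\frac1n\sum_{i\in S}\varepsilon_iG_i-\mathbb E[\varepsilon_1G_1].
$$
For $|S|\ge n-2$, independence gives $\mathbb E\|\zeta_S\|_\lambda^2\le\delta\rho^2+4\rho^2/n^2\le C\delta\rho^2$.

Let $\mathcal B_S$ be the event that $M_S\succeq1/2$ fails. Condition (2) forces $n\ge12$, so $\mathbb EM_S\succeq3/4$ when $|S|\ge n-3$. Applying (E1) with $b=v=\delta$, $m=D$ and $t=1/4$ gives
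$$
\mathbb P(\mathcal B_S)\le CDe^{-1/(35\delta)}\le C\lambda^4/n.
$$
Since $\mathcal B_S\subset\mathcal B_{S\setminus i}$, we have $\mathbb E[\varepsilon_i^21_{\mathcal B_S}]\le\rho^2\,\mathbb P(\mathcal B_{S\setminus i})$. Hence $\mathbb E[\|\zeta_S\|_\lambda^21_{\mathcal B_S}]\le C\lambda^4\delta\rho^2$ for $|S|\ge n-2$.

The norm of $M_S^{-1}$ is at most $2$ off $\mathcal B_S$, and is always at most $2/\lambda$. Therefore
$$
\mathbb E\|M_S^{-1}\|_{\rm op}^2\le C,\qquad
\mathbb E\big[(1+\|M_S^{-1}\|_{\rm op}^2)\|\hat h_S-h_\lambda\|_\lambda^2\big]\le C\delta\rho^2.\tag{C.1}
$$
This proves the first claim.

For the second, use $\hat h_{S\cup j}-\hat h_S=n^{-1}(y_j-\hat h_S(z_j))M_{S\cup j}^{-1}G_j$ and $M_{S\cup j}\succeq M_S$. Given the observations in $S$, the expected squared norm is at most
$$
2Dn^{-2}\|M_S^{-1}\|^2_{\rm op}\big(\rho^2+\|\hat h_S-h_\lambda\|_\lambda^2\big).
$$
Now apply (C.1). ∎

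The next lemma uses the stability argument from the theory of cross-validation (Bayle et al., 2020).

**Lemma 3.** *Let $\phi$ be bounded. Put $u_i=\hat h_{-i}-h_\lambda$ and $\xi_i=(\phi u_i)(z_i)-\pi(\phi u_i)$. Then $\mathbb E\xi_i=0$ and*
$$
\mathbb E\Big(\frac1n\sum_i\xi_i\Big)^2\le C\|\phi\|_\infty^2\,\delta\rho^2/n.
$$

*Proof.* Assume $\|\phi\|_\infty\le1$. The variable $\xi_i$ has mean zero given all observations except the $i$th. Lemma 2 gives $\mathbb E\xi_i^2\le C\delta\rho^2$.

For $j\ne i$, define $\xi_i^j$ in the same way, with observation $j$ also removed from the fit. Conditioning on all observations except one shows that $\mathbb E\xi_i^j\xi_j=\mathbb E\xi_i\xi_j^i=\mathbb E\xi_i^j\xi_j^i=0$. Thus, by Lemma 2,
$$
\mathbb E\xi_i\xi_j=\mathbb E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\mathbb E(\xi_i-\xi_i^j)^2\le C\delta\rho^2/n.
$$
Sum over $i$ and $j$. ∎

**Proof of part (a).** Since $r_i=\varepsilon_i-u_i(z_i)$, formula (1) gives, with $\phi=1$,
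$$
\hat I_{\rm LKQ}-\pi(h)=\frac1n\sum_i(\varepsilon_i-\mathbb E\varepsilon_i)-\frac1n\sum_i\xi_i.
$$
Lemma 3 yields unbiasedness and the remainder bound. Lemma 2 gives
$$
\mathbb E(r_i-\varepsilon_i)^2\le C\delta\rho^2,\tag{C.2}
$$
so $\mathbb E\hat\sigma^2\le\mathbb Er_1^2\le C\rho^2$. ∎

For part (b), call a sequence of random variables $\chi=\chi^{(n)}$ *regular at scale* $\rho=\rho^{(n)}>0$ if $\operatorname{Var}\chi\asymp\mathbb E\chi^2\asymp\rho^2$ and
$$
\chi=\chi'+\chi'',\qquad\|\chi'\|_\infty=o(\sqrt n\,\rho),\qquad\mathbb E\chi''^2=o(\rho^2).\tag{C.3}
$$

For $n$ independent copies of such a variable, the standardised mean is asymptotically normal, and the ratio of the empirical to the true standard deviation tends to $1$. Indeed, $\chi''$ is negligible in both statistics. The variable $\chi'$ satisfies Lyapunov's condition, and its empirical second moment has variance at most $\|\chi'\|_\infty^2\mathbb E\chi'^2/n=o(\rho^4)$.

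**Lemma 4.** *Let $h$ be admissible for $\phi$, let $\lambda\to0$, and put $\varepsilon=h-h_\lambda$. Then $(\phi\varepsilon)(z_1)$ is regular at scale $\rho=\|\varepsilon\|$.*

*Proof.* The normal equation gives
$$
\lambda h_\lambda=\mathcal T\varepsilon,\qquad\lambda h=(\mathcal T+\lambda)\varepsilon.\tag{C.4}
$$
In particular, $\rho\ge\lambda\|h\|/2>0$.

Write $\phi\varepsilon=m+\varepsilon^0$, where $m=\pi(\phi\varepsilon)$, and put $\sigma=\|\varepsilon^0\|$. Substituting in (C.4) gives
$$
\|\lambda h-m\mathcal T(1/\phi)\|\lesssim\lambda|m|+\sigma.
$$
The left side is at least $|m|$ times the distance from $\mathcal T(1/\phi)$ to $\mathbb Rh$, which is positive. Hence $|m|\lesssim\sigma$ for small $\lambda$, and so $\sigma\asymp\rho$.

It remains to decompose $\varepsilon$ as in (C.3). Under (A1) or (A2), equations (A.1) and (C.4) give
$$
\lambda\|h_\lambda\|_{\mathcal W}\lesssim\rho.\tag{C.5}
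$$

*Case (A1).* Put $\beta=2s-d/2$. The embedding $\mathcal W\subset\mathcal C^\beta$, together with (C.5) and $\rho\ge\lambda\|h\|/2$, gives
$$
\|\varepsilon\|_{\mathcal C^\beta}\lesssim\big(1+\|h\|_{\mathcal C^\beta}/\|h\|\big)\rho/\lambda.
$$
On any cube of side $\eta$, the function $\varepsilon$ is within $C\eta^\beta\|\varepsilon\|_{\mathcal C^\beta}$ of a polynomial of degree at most $\beta$. Equivalence of norms on polynomials then yields
$$
\|\varepsilon\|_\infty\lesssim\eta^{-d/2}\rho+\eta^\beta\|\varepsilon\|_{\mathcal C^\beta}.
$$
Taking $\eta=\lambda^{1/(2s)}$ gives $\|\varepsilon\|_\infty\lesssim\lambda^{-d/(4s)}\rho=o(\sqrt n\,\rho)$.

*Case (A2).* By (C.5), $\omega_h(\lambda)\lesssim\rho$. Let $t=\sqrt\delta$, and choose $u$ with
$$
\|h-u\|+t\lambda\|u\|_{\mathcal W}\le2\omega_h(t\lambda)\lesssim t^\gamma\rho.
$$
Then $\varepsilon''=h-u$ has norm $o(\rho)$. The function $\varepsilon'=u-h_\lambda$ satisfies $\|\varepsilon'\|\lesssim\rho$ and $\lambda\|\varepsilon'\|_{\mathcal W}\lesssim\rho/t$. By (A.1) and (2), $\|\varepsilon'\|_\infty^2\lesssim D\rho^2/t=o(n\rho^2)$.

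*Case (A3).* Again let $t=\sqrt\delta$. The function $\varepsilon''=h-h_{t\lambda}$ has norm $o(\rho)$. By the resolvent identity, $\varepsilon'=h_{t\lambda}-h_\lambda$ is $1-t$ times the population ridge fit of $\varepsilon$ with regulariser $t\lambda$. The normal equation of that fit gives $\|\varepsilon'\|_{t\lambda}\le\rho$. Hence $\|\varepsilon'\|_\infty^2\le D\rho^2/t=o(n\rho^2)$. ∎

**Proof of part (b).** Since $\delta\to0$, part (a) shows that the error equals the centred mean of the $\varepsilon_i$ up to $o_{\mathbb P}(\rho/\sqrt n)$. By (C.2), $\hat\sigma$ equals their empirical standard deviation up to $o_{\mathbb P}(\rho)$. Lemma 4 and Slutsky's theorem give the limit.

Under (A1), all constants are uniform over a small $\mathcal C^\beta$-ball around $h$. The argument therefore applies to every sequence of integrands in that ball, which proves uniformity. ∎

## D Proofs for Nested Expectations

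**Proof of Theorem 3.**

*Stage I.* Put $e_t=\hat J_t-J(\theta_t)$. Theorem 2(a) gives $\mathbb E[e_t\mid\theta_t]=0$ and $\mathbb E[e_t^2\mid\theta_t]\lesssim v^2$, uniformly in $\theta_t$. With $y_t=f(\hat J_t)$, we claim that $|\mathbb Ey_t-I|\lesssim B$.

For Lipschitz $f$, this is immediate. For Lipschitz $f'$, it follows from Taylor's formula, since the linear term has mean zero. For $f=\max(\cdot,0)$, use
$$
0\le f(J+e)-f(J)-1_{\{J>0\}}e\le(|e|-|J|)_+\le\min(|e|,e^2/|J|).
$$
The bound on $\mathbb Q(|J|\le t)$ gives $\int\min(v,v^2/|J|)\,d\mathbb Q\lesssim v^2\log(1/v)$, which proves the claim.

*Stage II.* The pairs $(\theta_t,y_t)$ are i.i.d. Let $\bar F(\theta)=\mathbb E[y_t\mid\theta_t=\theta]$ and $\lambda=\lambda_\Theta$. The map $h\mapsto h_\lambda$ is a contraction in $L_2(\mathbb Q)$, so
$$
y_t-\bar F_\lambda(\theta_t)=(F-F_\lambda)(\theta_t)+e_t',\qquad\mathbb Ee_t'^2\lesssim v^2.
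$$
Theorem 2(a) now gives the error bound.

If $F$ is admissible and $v=o(\rho_F(\lambda))$, Lemma 4 shows that this residual is regular at scale $\rho_F(\lambda)$. The proof of Theorem 2(b) gives the studentised limit centred at $\mathbb Ey_t$. The condition $B\sqrt T=o(\rho_F(\lambda))$ allows us to centre at $I$ instead. ∎

**Proof of Theorem 4.** Here $\rho=\rho_g(\lambda)\le\sqrt\lambda\|g\|_{\mathcal H}$. Since $a>1/2$, we have $\sqrt n\,\rho\to0$. The weight $\phi=f'\circ J$ is bounded because $g$ is bounded.

By Taylor's formula and Jensen's inequality,
$$
\Big|\int f(\hat J)\,d\mathbb Q-I-\pi\big(\phi(\hat g-g)\big)\Big|\lesssim\|\hat g-g\|^2.
$$
By Lemma 2, the right side has mean $\mathcal O(\rho^2)$. The same lemma shows that replacing $\hat g$ by $n^{-1}\sum_i\hat g_{-i}$ in the linear term costs $\mathcal O(\rho\sqrt{\delta/n})$ in $L_1$.

Since $z_i$ is independent of $\hat g_{-i}$, Cauchy–Schwarz gives
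$$
\mathbb E|(\hat\phi_i-\phi(\theta_i))r_i|\lesssim\mathbb E\|\hat g_{-i}-g\|^2\lesssim\rho^2.\tag{D.1}
$$
Put $\chi_i=\phi(\theta_i)\varepsilon_i$. Then $\pi(\phi(\hat g_{-i}-g))+\phi(\theta_i)r_i=\chi_i-\mathbb E\chi_i-\xi_i$. Combining the preceding bounds with Lemma 3 yields
$$
\mathbb E\Big|\hat I_{\rm JKQ}-I-\frac1n\sum_i(\chi_i-\mathbb E\chi_i)\Big|\lesssim\rho^2+\rho\sqrt{\delta/n}=o(\rho/\sqrt n).
$$

The difference between $\hat\sigma$ and the empirical standard deviation of the $\chi_i$ is at most
$$
\frac1{\sqrt n}\sum_i|(\hat\phi_i-\phi(\theta_i))r_i|+\|\phi\|_\infty\Big(\frac1n\sum_i(r_i-\varepsilon_i)^2\Big)^{1/2}.
$$
By (D.1) and (C.2), this has mean $\mathcal O(\sqrt n\rho^2+\sqrt\delta\rho)=o(\rho)$.

The bounds on the error and the length follow from $\mathbb E\chi_i^2\lesssim\rho^2$. The studentised limit follows from Lemma 4. ∎

**Proof of Corollary 1.** For LNKQ, choose $N=\tilde{\mathcal O}(T^{a_\Theta/A_{\mathcal X}})$ so that $v\le T^{-a_\Theta}$. Since $a_\Theta>1/2$, we have $B=v^2\le T^{-A_\Theta}$. Theorem 3 then bounds the error by $\tilde{\mathcal O}(T^{-A_\Theta})$. The cost $NT$ has exponent $(1+a_\Theta/A_{\mathcal X})/A_\Theta$, which equals the entry in Table 1. The entry for JKQ follows from Theorem 4. ∎

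## E Proof of Proposition 1

We use a two-point argument, as in Low (1997). Choose $M\asymp n$ with $M\ge n/\alpha$. Take $M$ non-negative bumps $\psi_j$ with disjoint supports, width of order $M^{-1/d}$ and height $c'M^{-\beta/d}$. For small $c'$, every $h+\psi_j$ lies in the ball, and $\pi(\psi_j)\gtrsim n^{-\beta/d-1}$.

When run on $h$, the procedure visits at most $n$ supports. Some support $j$ is therefore visited with probability at most $\alpha$. Outside that event, the runs on $h$ and $h+\psi_j$ with the same random seed coincide. With probability at least $1-3\alpha$, the interval computed from $h$ thus contains both $\pi(h)$ and $\pi(h+\psi_j)$. ∎
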